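\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Biased Dense Associative Memory:\\ the Replica Symmetric solution from one added neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanese, Alessandrelli and Carella used Guerra's interpolation to compute the Replica Symmetric pressure of a dense associative memory with biased patterns and Gaussian cross-talk noise. We give a short, self-contained proof of their result, with its printed constants corrected. We add one neuron at fixed couplings and factor the resulting partition function in two ways. One variance computation evaluates both factorizations, and gives the pressure together with the three self consistency equations. The proof uses no interpolation, no integration by parts and no extremization. It needs the Replica Symmetric ansatz only for the model itself, at the given temperature and load.
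\end{abstract}

\section{Introduction}

A network of $N$ binary neurons with $P$-body Hebbian couplings can store a number of patterns of order $N^{P-1}$ \cite{Baldi,Gardner,KH}. If the pattern entries have mean $b\neq0$, one centres them and penalizes configurations whose activity differs from $b$, following the pairwise theory \cite{AGS}. Albanese, Alessandrelli and Carella \cite{AAC} studied the dense version of this model. They replace the non-retrieved patterns by a Gaussian field and assume that the order parameters self-average, which is the Replica Symmetric (RS) ansatz. Their main result is a formula for the quenched pressure, with self consistency equations in which the noise variance carries a factor $(1-b^2)^P$.

Their derivation, like those of \cite{AA,AAAB} for unbiased models, uses Guerra's interpolation \cite{Guerra}. One builds a family of models with three free constants, differentiates along it by Stein's lemma, tunes the constants and integrates. The ansatz has to be imposed along the whole family, with limits that do not depend on the interpolation parameter. The self consistency equations are then a separate step, usually an extremization.

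The alternative is the cavity method \cite{MPV}. For the Sherrington--Kirkpatrick model, Pastur and Shcherbina \cite{PS} proved that self-averaging of an order parameter forces the RS solution. The expression of the pressure through cavity increments goes back to Guerra \cite{G92} and to Aizenman, Sims and Starr \cite{ASS}; see \cite{ABBD} for $P$-spin glasses. Overlap concentration is known to make the centred cavity field Gaussian \cite[Theorem 1.7.11]{Talagrand}, \cite{Chen,WT}. The closest recent work is that of Mordecki, Rahman and S\'aenz \cite{MRS}, again on the Sherrington--Kirkpatrick model. They find the one-spin marginal without interpolation, by couplings and Hellinger estimates. They then recover the pressure through integration by parts and an integral over temperatures.

\medskip
We take the cavity scheme from these works, and our contribution is to shorten it. First, we compare one auxiliary network \emph{exactly} with the networks of sizes $N$ and $N+1$, so that no Gaussian comparison theorem is needed. Second, we centre each field before exponentiating it. Jensen's inequality then makes the normalizing factor at least $1$, and two Gaussian moments replace the central limit theorem for cavity fields. The same computation gives the existence of the pressure, its value and the self consistency equations. No result of spin glass theory is used. As in \cite{AAC}, the theorem concerns the model with Gaussian noise and is conditional on the RS ansatz.

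\medskip
Section~\ref{sec:model} fixes the model and the ansatz. Section~\ref{sec:field} contains the variance computation, and Section~\ref{sec:cavity} deduces the theorem from it. Appendix~\ref{app:zero} gives the zero-temperature equations. Appendix~\ref{app:gauss}, which the proof does not use, explains in what sense the Gaussian noise represents the Hebbian one.

\section{Generalities}\label{sec:model}

Fix an integer $P\ge3$, a bias $b\in(-1,1)$, an inverse temperature $\beta>0$, a load $\gamma>0$ and a constraint strength $g\in\mathbb R$. The entries $\xi_i^\mu\in\{-1,1\}$ of the $K$ patterns are i.i.d.\ with mean $b$. Put $\eta_i^\mu=(\xi_i^\mu-b)/\sqrt{1-b^2}$. For configurations in $\Omega_N=\{-1,1\}^N$, the order parameters are
\[
\tilde m=\frac1N\sum_{i}\eta_i^1\sigma_i,\qquad
M=\frac1N\sum_i\sigma_i,\qquad
q_{12}=\frac1N\sum_i\sigma_i^1\sigma_i^2 .
\]
They are bounded uniformly in $N$. The retrieved pattern and the activity constraint enter through
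\[
u(\tilde m,M)=\frac\beta2\,\tilde m^P-\frac{\beta g}2\,(M-b)^2 .
\]
The other patterns are represented by the Gaussian field
\[
X_N(\sigma)=\sum_{i_1,\dots,i_P=1}^N\lambda_{i_1\cdots i_P}\sigma_{i_1}\cdots\sigma_{i_P},
\qquad \E X_N(\sigma^1)X_N(\sigma^2)=(Nq_{12})^P ,
\]
where the $\lambda$'s are i.i.d.\ standard Gaussian variables, independent of the patterns. All sizes are built from the same infinite arrays. The partition function is
\begin{equation}\label{eq:Z}
Z_N=\sum_{\sigma\in\Omega_N}\exp\big[Nu(\tilde m,M)+s_NX_N(\sigma)\big],
\qquad s_N^2=\frac{c\,\beta^2K}{N^{2P-2}} .
\end{equation}
For $c=1/4$ this is \cite[(4.2)]{AAC}. We allow any $c>0$, since more than one normalization occurs in \cite{AAC}, and we write $\kappa=c\beta^2\gamma$.

We want the quenched pressure $\mathcal A=\lim N^{-1}\E\log Z_N$ as $N\to\infty$ and $K/N^{P-1}\to\gamma$. It does not depend on how $K$ is chosen. Indeed, raising $s_N^2$ by $\Delta$ amounts to adding an independent centred Gaussian field of variance $\Delta N^P$. By Jensen's inequality this raises $\E\log Z_N$ by an amount in $[0,\Delta N^P/2]$, which is $o(N)$ for two choices with the same load. We therefore take $K=\lfloor\gamma N^{P-1}\rfloor$, so that
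\begin{equation}\label{eq:s}
s_N^2=\kappa N^{1-P}\big(1+O(N^{-2})\big).
\end{equation}

Let $\omega_N$ be the Gibbs average of \eqref{eq:Z}, and let $\langle\cdot\rangle_N=\E\,\omega_N(\cdot)$. A function of two replicas is always averaged with the product measure. The \emph{RS ansatz} \cite[(4.12)]{AAC} says that, for some constants $\bar m,\bar M,\bar q$,
\begin{equation}\label{eq:RS}
\big\langle\,|\tilde m-\bar m|+|M-\bar M|+|q_{12}-\bar q|\,\big\rangle_N\longrightarrow0 .
\end{equation}
This is our only hypothesis. Note that $\bar q\ge0$, because $\omega_N(q_{12})=N^{-1}\sum_i\omega_N(\sigma_i)^2$.

\section{Response to a Gaussian field}\label{sec:field}

For each $N$, let $\omega$ be a random probability measure on a finite set, measurable with respect to a $\sigma$-field $\F$. Let $\Phi$ be a field on that set which, given $\F$, is Gaussian with mean $a(\sigma)$ and covariance $C(\sigma^1,\sigma^2)$. Assume that $|a|$ and $|C|$ are bounded by a constant independent of $N$.

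\begin{lemma}
Let $\sigma^1,\sigma^2$ be drawn independently from $\omega$. Suppose that, in probability,
\[
a(\sigma^1)-a(\sigma^2)\to0,\qquad C(\sigma^1,\sigma^1)\to v_1,\qquad C(\sigma^1,\sigma^2)\to v_0,
\]
where $v_0,v_1$ are constants. Then
\begin{equation}\label{eq:lemma}
\log\omega(e^\Phi)-\omega(\Phi)\longrightarrow\frac{v_1-v_0}2\qquad\text{in }L^2 .
\end{equation}
Moreover, there is a constant $L$ such that the measure $\omega'=\omega(\,\cdot\,e^\Phi)/\omega(e^\Phi)$ satisfies
\begin{equation}\label{eq:tilt}
\E\,\omega'(f)\le L\,\E\,\omega(f)
\end{equation}
for all $N$ and all $\F$-measurable $f(\sigma^1,\sigma^2)\ge0$.
\end{lemma}

\begin{proof}
Put $\Psi=\Phi-\omega(\Phi)$, $R=\omega(e^\Psi)$ and $d=v_1-v_0$. Jensen's inequality gives $R\ge1$. Given $\F$, the field $\Psi$ is Gaussian with mean $a-\omega(a)$ and covariance
\[
C(\sigma^1,\sigma^2)-\omega\big(C(\sigma^1,\cdot)\big)-\omega\big(C(\cdot,\sigma^2)\big)+\omega(C).
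\]
By boundedness the hypotheses hold in $L^1$. Hence the mean tends to $0$, and each of the three averages above tends to $v_0$. The conditional variances of $\Psi(\sigma^1)$ and of $\Psi(\sigma^1)+\Psi(\sigma^2)$ thus tend to $d$ and $2d$. For a Gaussian variable $G$ we have $\E e^G=e^{\E G+\operatorname{Var}(G)/2}$, so bounded convergence gives
\[
\E R\to e^{d/2},\qquad \E R^2=\E\,\omega\big(e^{\Psi(\sigma^1)+\Psi(\sigma^2)}\big)\to e^{d}.
\]
Therefore $R\to e^{d/2}$ in $L^2$. The logarithm is $1$-Lipschitz on $[1,\infty)$, and \eqref{eq:lemma} follows. The bound $R\ge1$ also gives $\omega'(f)\le\omega(fe^{\Psi(\sigma^1)+\Psi(\sigma^2)})$. The conditional expectation of this exponential is bounded, which proves \eqref{eq:tilt}.
\end{proof}

\section{Cavity technique}\label{sec:cavity}

Assume \eqref{eq:RS}. Consider a network with $N+1$ neurons that keeps the coupling strength of size $N$:
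\[
Z^+=\sum_{\sigma\in\Omega_{N+1}}\exp\big[(N+1)u(\tilde m,M)+s_NX_{N+1}(\sigma)\big].
\]
Write $\omega^+$ and $\langle\cdot\rangle^+$ for its averages. We reach it from $Z_{N+1}$ by strengthening the couplings, and from $Z_N$ by adding a neuron.

\paragraph{Coupling contribution.}
By \eqref{eq:s}, $(s_N^2-s_{N+1}^2)(N+1)^P=\kappa(P-1)+O(1/N)$, which is positive for large $N$. Thus $s_NX_{N+1}$ has the law of $s_{N+1}X_{N+1}+Y$, where $Y$ is an independent centred Gaussian field with covariance $\kappa(P-1)q_{12}^P+O(1/N)$. In this representation
\[
Z^+=Z_{N+1}\,\omega_{N+1}(e^Y).
\]
By \eqref{eq:RS}, the Lemma applies with $\omega=\omega_{N+1}$ and $\Phi=Y$, and then $\omega'=\omega^+$. Since $\E\,\omega_{N+1}(Y)=0$, we obtain
\begin{equation}\label{eq:first}
\E\log Z^+-\E\log Z_{N+1}\longrightarrow\frac{\kappa(P-1)}2\,(1-\bar q^{P}).
\end{equation}
By \eqref{eq:tilt}, the convergence \eqref{eq:RS} holds also for $\langle\cdot\rangle^+$, with the same limits.

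\paragraph{One-neuron contribution.}
Write a configuration as $(\sigma,\varepsilon)\in\Omega_N\times\{-1,1\}$, and put $\eta=\eta^1_{N+1}$. Let $\Phi_\varepsilon(\sigma)$ be the exponent in $Z^+$ minus the exponent in $Z_N$, and let $\ell_\varepsilon=\log\omega_N(e^{\Phi_\varepsilon})$. Then
\begin{equation}\label{eq:factor}
Z^+=Z_N\,\big(e^{\ell_+}+e^{\ell_-}\big),\qquad
\omega^+(\sigma_{N+1})=\tanh\frac{\ell_+-\ell_-}2 .
\end{equation}
Let $\F$ be generated by the patterns and by the $\lambda$'s whose indices are all at most $N$. The difference $X_{N+1}-X_N$ contains only the other $\lambda$'s. So, given $\F$, the fields $\Phi_\pm$ are jointly Gaussian, and the covariance of $\Phi_\varepsilon(\sigma^1)$ and $\Phi_{\varepsilon'}(\sigma^2)$ is
\begin{equation}\label{eq:cov}
s_N^2\big[(Nq_{12}+\varepsilon\varepsilon')^P-(Nq_{12})^P\big]
=\varepsilon\varepsilon'\kappa P\,q_{12}^{P-1}+O(1/N).
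\end{equation}
The new neuron moves $(\tilde m,M)$ by $(\varepsilon\eta-\tilde m,\ \varepsilon-M)/(N+1)$. By Taylor's formula for the polynomial $u$, the conditional mean of $\Phi_\varepsilon(\sigma)$ is
\begin{equation}\label{eq:mean}
-\frac{\beta(P-1)}2\tilde m^P-\frac{\beta g}2(b^2-M^2)
+\varepsilon\Big[\frac{\beta P}2\tilde m^{P-1}\eta+\beta g(b-M)\Big]+O(1/N).
\end{equation}
Both error terms are uniform. By \eqref{eq:RS} the Lemma applies to each $\Phi_\varepsilon$, and gives
\[
\ell_\varepsilon=\omega_N(\Phi_\varepsilon)+\frac{\kappa P}2(1-\bar q^{P-1})+o(1)\qquad\text{in }L^2 .
\]
Given $\F$, the pair $\omega_N(\Phi_\pm)$ is Gaussian. Its covariances and means are the $\omega_N$-averages of \eqref{eq:cov} and \eqref{eq:mean}, in which \eqref{eq:RS} replaces the order parameters by their limits. Hence
\begin{equation}\label{eq:law}
(\eta,\ell_+,\ell_-)\longrightarrow(\eta,\,B+h,\,B-h)\quad\text{in law, with bounded second moments.}
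\end{equation}
Here, with $x$ a standard Gaussian variable independent of $\eta$,
\begin{align}
h&=\frac{\beta P}2\bar m^{P-1}\eta+\beta g(b-\bar M)+x\,\beta\sqrt{c\gamma P\,\bar q^{P-1}},\label{eq:h}\\
B&=-\frac{\beta(P-1)}2\bar m^P-\frac{\beta g}2(b^2-\bar M^2)+\frac{\kappa P}2(1-\bar q^{P-1}).\notag
\end{align}

\paragraph{RS pressure and self consistency equations.}
The function $\log(e^{\ell_+}+e^{\ell_-})$ grows at most linearly. So \eqref{eq:law} and the first identity in \eqref{eq:factor} give
\[
\E\log Z^+-\E\log Z_N\longrightarrow B+\E\log2\cosh h .
\]
Subtracting \eqref{eq:first}, we see that $\E\log Z_{N+1}-\E\log Z_N$ converges. By Ces\`aro's theorem, $N^{-1}\E\log Z_N$ has the same limit.

Next, the law of the disorder in $Z^+$ is invariant under permutations of the $N+1$ sites. Therefore
\[
\langle\tilde m\rangle^+=\E\big[\eta\,\omega^+(\sigma_{N+1})\big],\qquad
\langle M\rangle^+=\E\big[\omega^+(\sigma_{N+1})\big],\qquad
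\langle q_{12}\rangle^+=\E\big[\omega^+(\sigma_{N+1})^2\big].
\]
The left sides tend to $\bar m,\bar M,\bar q$. On the right, $(\eta,\omega^+(\sigma_{N+1}))$ is bounded and tends in law to $(\eta,\tanh h)$, by \eqref{eq:factor} and \eqref{eq:law}. We have proved the following.

\begin{theorem}
Let $P\ge3$, $|b|<1$, $g\in\mathbb R$ and $\beta,\gamma,c>0$. Under the RS ansatz \eqref{eq:RS}, the quenched pressure of the model \eqref{eq:Z} exists. With $h$ as in \eqref{eq:h}, it equals
\begin{equation}\label{eq:A}
\begin{aligned}
\mathcal A={}&\log2+\E\log\cosh h-\frac{\beta(P-1)}2\bar m^P-\frac{\beta g}2(b^2-\bar M^2)\\
&+\frac{c\beta^2\gamma}2\Big[1-P\bar q^{P-1}+(P-1)\bar q^P\Big],
\end{aligned}
\end{equation}
and the order parameters satisfy
\begin{equation}\label{eq:self}
\bar m=\E[\eta\tanh h],\qquad \bar M=\E\tanh h,\qquad \bar q=\E\tanh^2h .
\end{equation}
\end{theorem}

To display the bias factor, write $\eta=(\xi-b)/\sqrt{1-b^2}$ and set
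\[
\hat m=(1-b^2)^{1/2}\,\bar m,\qquad \hat\beta=(1-b^2)^{-P/2}\beta,\qquad \hat g=(1-b^2)^{P/2}g .
\]
The first equation in \eqref{eq:self} becomes $\hat m=\E[(\xi-b)\tanh h]$, and
\begin{equation}\label{eq:hhat}
h=\hat\beta\Big[\frac P2\hat m^{P-1}(\xi-b)+\hat g(b-\bar M)+x\sqrt{c\gamma P\,(1-b^2)^P\,\bar q^{P-1}}\Big].
\end{equation}
The noise variance now carries the factor $(1-b^2)^P$. For $c=1/2$ these are exactly the equations \cite[(4.16)]{AAC}.

\paragraph{Comparison with the printed constants.}
Three corrections to \cite{AAC} are needed.
\begin{enumerate}
\item The partition function (4.2) there has $c=1/4$, while the Gaussian field in (4.14)--(4.17) corresponds to $c=1/2$. One value must be used throughout, and the Theorem covers both.
\item The last term of (4.15) is printed with coefficient $-\beta^2\gamma/8$. For $c=1/4$ it must be $+\beta^2\gamma/8$, in agreement with (4.11) there. For example, at $b=g=0$ and $\bar m=\bar q=0$ the printed value is below $\log2$, whereas Jensen's inequality gives $\mathcal A\ge\log2$.
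\item The rescaling of $g$ requires the power $P/2$ of $1-b^2$, in place of the first power.
\end{enumerate}

\section{Conclusion}

The RS solution of the biased dense memory follows from the two factorizations
\[
Z_{N+1}\,\omega_{N+1}(e^Y)\ \overset{\text{law}}{=}\ Z^+\ =\ Z_N\sum_{\varepsilon=\pm1}\omega_N(e^{\Phi_\varepsilon})
\]
and the estimate \eqref{eq:lemma}. The sum of the two terms on the right gives the pressure, and their ratio gives the self consistency equations. The effective field comes out of the computation, so no constant has to be guessed or tuned. The ansatz is used at a single point of the phase diagram. Deciding at which points it holds is a separate problem, treated neither here nor in \cite{AAC}.

\appendix

\section{Null-temperature limit}\label{app:zero}

Fix $b$, $\hat g$ and $\gamma$. Take solutions of \eqref{eq:self} along which $\hat\beta\to\infty$ and $(\hat m,\bar M,\bar q)$ converges, with $\lim\bar q>0$. The last condition is automatic for retrieval solutions, where $\lim\hat m\ne0$, because $\hat m^2\le(1-b^2)\bar q$ by Cauchy--Schwarz.

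The bracket in \eqref{eq:hhat} converges to a random variable with a density, so $\tanh h$ tends almost surely to the sign of that variable. Bounded convergence gives $\bar q\to1$. Now use $\E\operatorname{sign}(y+x\sqrt v)=\operatorname{erf}(y/\sqrt{2v})$ and average over $\xi=\pm1$. The limits satisfy
\[
\hat m=\frac{1-b^2}2\,(E_++E_-),\qquad \bar M=\frac{1+b}2E_+-\frac{1-b}2E_-,
\]
where
\[
E_\pm=\operatorname{erf}\left[\frac{\frac P2\hat m^{P-1}(1\mp b)\pm\hat g(b-\bar M)}{\sqrt{2c\gamma P(1-b^2)^P}}\right].
\]
For $c=1/2$ this is \cite[(4.17)]{AAC}.

\section{On the Gaussian replacement}\label{app:gauss}

In \cite{AAC}, the field $s_NX_N$ is introduced as an approximation of $\sum_{\mu=2}^KT_\mu$, where
\[
T_\mu(\sigma)=\frac\beta{N^{P-1}}\sum_{i_1<\dots<i_P}\eta^\mu_{i_1}\cdots\eta^\mu_{i_P}\,\sigma_{i_1}\cdots\sigma_{i_P}.
\]
We show that the replacement gives the exact pressure when the patterns $\mu\ge2$ are prevented from being retrieved, and that it can change the pressure otherwise. This is why it belongs to the statement of the Theorem. Neither argument uses the RS ansatz.

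\paragraph{Capped patterns.}
Let $c=1/P!$, and let $[t]$ be the point of $[-1,1]$ nearest to $t$. We claim that replacing $s_NX_N$ by $\sum_{\mu\ge2}[T_\mu]$ in \eqref{eq:Z} changes $\E\log Z_N$ by $o(N)$. We use Lindeberg's replacement argument; compare the universality theorem of \cite{CH}.

Put $\delta=N^{1-P/2}$, which tends to $0$. Uniformly in the configurations,
\[
\E T_\mu=0,\qquad
\E T_\mu(\sigma^1)T_\mu(\sigma^2)=c\beta^2\delta^2q_{12}^P+o(\delta^2),\qquad
\E T_\mu^4=O(\delta^4).
\]
The last bound holds because each index in a nonzero term occurs at least twice, which leaves $O(N^{2P})$ terms. Capping changes the first and second moments by $O(\max_\sigma\E|T_\mu(\sigma)|^3)=O(\delta^3)$. In law, $s_NX_N$ is a sum of $K-1$ i.i.d.\ centred Gaussian fields $G_\mu$, whose covariance is also $c\beta^2\delta^2q_{12}^P+o(\delta^2)$.

For any probability measure $\omega$ and any field $V$, Taylor's formula for $t\mapsto\log\omega(e^{tV})$ gives
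\[
\Big|\log\omega(e^V)-\omega(V)-\tfrac12\big(\omega(V^2)-\omega(V)^2\big)\Big|
\le2\,\omega\big(|V|^3e^{|V|}\big)\,\omega\big(e^{|V|}\big).
\]
If $V$ is $[T_\mu]$ or $G_\mu$, and $\omega$ is independent of $V$, the right side has expectation $O(\delta^3)$. Take for $\omega$ the Gibbs measure without the $\mu$th term. Exchanging $[T_\mu]$ for $G_\mu$ then changes the expected logarithm of the partition function by $o(\delta^2)$, uniformly in $\mu$. Since $K\delta^2=O(N)$, the claim follows.

\paragraph{Uncapped patterns.}
Let $Z_N^{\rm H}$ be \eqref{eq:Z} with $\sum_{\mu\ge2}T_\mu$ in place of $s_NX_N$; this is \cite[(4.1)]{AAC}. Take $g=0$, $k=P!$ and $p=(1+b)/2$, and define $\sigma_i^*=\min(\xi_i^2,\dots,\xi_i^{k+1})$. Then $\E[\eta_i^\mu\sigma_i^*]$ equals $p^{k-1}\sqrt{1-b^2}$ for $2\le\mu\le k+1$, and vanishes for every other $\mu$. Keeping only $\sigma^*$ in the partition function gives
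\[
\liminf_{N\to\infty}\frac1N\E\log Z_N^{\rm H}\ge\beta\,p^{P(k-1)}(1-b^2)^{P/2}.
\]
On the other hand, $|\tilde m|\le N^{-1}\sum_i|\eta_i^1|\to\sqrt{1-b^2}$. Jensen's inequality in the $\lambda$'s therefore gives
\[
\limsup_{N\to\infty}\frac1N\E\log Z_N\le\log2+\frac{c\beta^2\gamma}2+\frac\beta2(1-b^2)^{P/2}.
\]
Choose $b<1$ with $p^{P(k-1)}>1/2$, then $\beta$ large, and then $\gamma$ small. For any fixed $c$, the lower bound exceeds the upper bound, so the two pressures differ.

\end{document}
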